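# On the number of negative dimensions in neural network-based graph embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the representation theorems of Okuno and Shimodaira (2018) can be extended. Their Shifted Inner Product Similarity (SIPS) approximates the negative Poincaré distance, and it is a special case of their Minkowski model (MIPS) with one negative dimension. Leaving the networks and the positive dimensions unrestricted, we ask how many negative dimensions are needed for the negative geodesic distance of an arbitrary complete Riemannian manifold of dimension $n\ge2$, with error $\varepsilon$ on compact sets.

We prove that there is a gap. A bounded number suffices if the manifold is a round sphere or has no cut points. Every other manifold requires $\Omega(\varepsilon^{-2/3})$, and this order is attained in every dimension. In particular, round spheres are the only closed manifolds whose negative distance is conditionally positive definite. We also show that the largest possible exponent is $\max\{2n/3,\,n-1\}$. It is attained by real projective space, and it is also the exponent of the Epanechnikov kernel.

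## 1 Introduction

Graph embedding assigns a feature vector to each node and models the association of two nodes by a similarity of their feature vectors. A common choice is the negative geodesic distance of a manifold, such as hyperbolic space (Nickel and Kiela, 2017) or a product of spherical, Euclidean and hyperbolic spaces (Gu et al., 2019). The right manifold is seldom known in advance, so one would like a single model that imitates all of them.

Okuno and Shimodaira (2018) took a step in this direction. Adding a bias term to the Inner Product Similarity (IPS) gives Shifted IPS (SIPS), which approximates all Conditionally Positive Definite (CPD) kernels, including the negative Poincaré distance. For other kernels they proposed Minkowski IPS (MIPS), which has $K_+$ positive and $K_-$ negative dimensions. IPS has $K_-=0$ and SIPS has $K_-=1$, while their theorem for MIPS takes $K_-$ sufficiently large.

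Okuno et al. (2019) later obtained error rates for CPD kernels, and Kim et al. (2019) identified the choice of $K_-$ as a practical difficulty. These works leave open how large $K_-$ must be. Lower bounds on rank cannot decide this, since the Poincaré distance has infinite rank and needs only $K_-=1$.

This paper makes three contributions.

1. We determine the complete manifolds for which finitely many negative dimensions suffice. Among closed manifolds, no finite number covers anything that SIPS does not already cover, and SIPS covers only round spheres.
2. We prove that all the remaining manifolds need $K_-=\Omega(\varepsilon^{-2/3})$, with no assumption of symmetry, curvature or genericity. Flat cylinders show that the bound is optimal up to a constant.
3. We determine the largest possible exponent in each dimension, and the exponent of the Epanechnikov kernel, which was the first motivating example for MIPS.

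Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 states the main results, and Section 5 concludes. Appendix A treats the Epanechnikov kernel. Complete proofs are given in Supplement B.

## 2 Background: MIPS and its negative dimensions

Let $\mathcal Y$ be a compact metric space. A *kernel* is a symmetric continuous function $g:\mathcal Y^2\to\mathbb R$. It is *CPD* if $\sum_{i,j}c_ic_jg(y_i,y_j)\ge0$ whenever $\sum_ic_i=0$. A *MIPS model* is a kernel

$$
B(y,y')=\langle f_+(y),f_+(y')\rangle-\langle f_-(y),f_-(y')\rangle
$$

with continuous maps $f_\pm:\mathcal Y\to\mathbb R^{K_\pm}$. Models with $K_-\le k$ include

$$
\langle f(y),f(y')\rangle+\sum_{l=1}^k\big(u_l(y)v_l(y')+v_l(y)u_l(y')\big),
$$

and SIPS is the case $k=1$, $v_1\equiv1$.

**Definition 2.1.** Let $e_k(g)$ be the infimum of $\|g-B\|_\infty$ over MIPS models with $K_-\le k$ and arbitrary $K_+$. Put

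$$
K_-(g,\varepsilon):=\min\{k: e_k(g)\le\varepsilon\}.
$$

A symmetric function $B$ has *at most $k$ negative squares* if every finite matrix $(B(y_i,y_j))$ has at most $k$ negative eigenvalues. The number of negative squares is subadditive under sums.

**Proposition 2.1.** If $B$, continuous or not, has at most $k$ negative squares, then $e_k(g)\le\|g-B\|_\infty$.

The proof is in Supplement B.1.

In the setting of Okuno and Shimodaira (2018), the target is $g(f_*(x),f_*(x'))$, where $f_*$ is a continuous map on a cube of data vectors. If $f_*$ is onto $\mathcal Y$, then $e_k(g)$ is exactly the infimum error of neural MIPS with $k$ negative dimensions. One inequality is the universal approximation theorem. The other follows by choosing a preimage of each $y$ and applying Proposition 2.1. Our lower bounds therefore hold for networks of any size and architecture.

Throughout, $\mathcal M$ is a complete connected smooth Riemannian manifold without boundary, of dimension $n\ge2$, with geodesic distance $d$. It is *closed* if it is compact. A *cut point* of $x$ is a point at which a geodesic from $x$ stops being minimizing. A *round sphere* is a Euclidean sphere of any radius. Constants $c,C>0$ may depend on $\mathcal M$ and $\mathcal Y$, and $\varepsilon$ is sufficiently small.

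## 3 Previous study: CPD geodesic similarities

The kernel $-d$ is CPD on round spheres (Lévy, 1959). It is CPD on real and complex hyperbolic spaces, but not on quaternionic hyperbolic spaces of real dimension at least eight (Faraut and Harzallah, 1974). The property is equivalent to positive definiteness of $e^{-\lambda d}$ for all $\lambda>0$, and it is studied in this form by Feragen et al. (2015).

The closest general obstruction that we know is the following.

**Theorem 3.1 (Hjorth et al., 2002).** If $\mathcal M$ is closed and $-d$ is CPD, then $\mathcal M$ is simply connected.

Venet (2016), building on Morozova and Chentsov (1968), obtains necessary conditions by perturbing points on a minimal closed geodesic. Our use of the first variation of $d$ follows this idea. We need no closed geodesic, however, and we construct many nearly independent violations of the CPD inequality rather than one.

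Our other tools have the following origins. Comparing a trace with a Frobenius norm is a standard way to bound approximate rank (Alon, 2009), and we apply it to the negative spectrum. The upper bounds use the classical discretization method for Kolmogorov widths (Kashin, 1977; Garnaev and Gluskin, 1984) and Maurey's sampling argument.

## 4 Geodesic similarities beyond CPD

### 4.1 Fundamental limitation of SIPS and its finite extensions

**Theorem 4.1 (Lower bound).** Suppose that $\mathcal M$ has a cut point and is not a round sphere. Then there are a compact set $\mathcal Y\subset\mathcal M$ and $c>0$ such that, on $\mathcal Y$,

$$
e_k(-d)\ge c\,(k+1)^{-3/2}\qquad\text{for all }k\ge0 .
$$

Hence $K_-(-d,\varepsilon)=\Omega(\varepsilon^{-2/3})$. If $\mathcal M$ is closed, one may take $\mathcal Y=\mathcal M$.

The proof starts from two points that are joined by more than one minimizing geodesic, but not by minimizing geodesics in every direction. After magnification, the distance between their neighborhoods has a crease along a whole ray. Spreading a second difference along this ray keeps its interaction with the other neighborhood and makes its self-interaction small. This violates the CPD inequality by order $r$ at every small scale $r$. Baire's theorem and the semiconcavity of $d$ then give order $1/r$ nearly independent violations. The details are in Supplement B.2.

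**Corollary 4.1.** For closed $\mathcal M$ and $\mathcal Y=\mathcal M$, the following are equivalent:

1. $\mathcal M$ is a round sphere.
2. $-d$ is CPD.
3. $e_k(-d)=0$ for some finite $k$.

Indeed, (1) implies (2) by Lévy's result. A CPD kernel has at most one negative square, so (2) implies (3). Every closed manifold has cut points, so (3) implies (1) by Theorem 4.1.

**Example 4.1 (Product spaces).** A Riemannian product of a sphere with any complete manifold of positive dimension has cut points and is not a round sphere. Thus every mixed-curvature space with a spherical factor and a second factor needs $\Omega(\varepsilon^{-2/3})$ negative dimensions. This includes $S^2\times S^2$, which is simply connected and whose factors are each covered by SIPS.

### 4.2 Representation theorem with finitely many negative dimensions

Both exceptions in Theorem 4.1 are necessary.

**Theorem 4.2.** Suppose that $\mathcal M$ is a round sphere or has no cut points. Then for every compact $\mathcal Y\subset\mathcal M$ there is a finite $k$ with $e_k(-d)=0$.

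Without cut points, $d$ is singular only on the diagonal, and that singularity has the favorable sign. The proof, by Gårding's inequality, is in Supplement B.3. The theorem covers all simply connected manifolds of nonpositive curvature, including those on which $-d$ is not CPD.

### 4.3 Optimality of the lower bound

**Theorem 4.3.** Let $n\ge2$.

1. On every compact subset of the flat cylinder $(\mathbb R/\mathbb Z)\times\mathbb R^{n-1}$, we have $K_-(-d,\varepsilon)\le C\varepsilon^{-2/3}$.
2. On the flat torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, we have $K_-(-d,\varepsilon)\le C\varepsilon^{-2/3}\log^{2n}(1/\varepsilon)$.

The proof is in Supplement B.5. So the order in Theorem 4.1 cannot be improved in any dimension, and its exponent cannot be improved even for closed manifolds.

### 4.4 The largest possible exponent

Put $\alpha_n:=\max\{2n/3,\,n-1\}$. Let $L_n(\varepsilon):=1$ for $n\le2$, and $L_n(\varepsilon):=\log^4(1/\varepsilon)$ for $n\ge3$.

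**Theorem 4.4.** On every compact subset of every $\mathcal M$,

$$
K_-(-d,\varepsilon)\le C\varepsilon^{-\alpha_n}L_n(\varepsilon).
$$

On real projective space $\mathbb{RP}^n$ with its standard metric, $K_-(-d,\varepsilon)\ge c\,\varepsilon^{-\alpha_n}$.

The proof is in Supplement B.6. The upper bound holds even for $K_++K_-$. On $\mathbb{RP}^n$, therefore, unlimited positive dimensions save at most a polylogarithmic factor in $K_-$.

## 5 Conclusion

The number of negative dimensions needed for a geodesic similarity is either bounded on every compact set, or at least of order $\varepsilon^{-2/3}$ on some compact set. The bounded case consists exactly of round spheres and manifolds without cut points. In the other case the exponent lies between $2/3$ and $\max\{2n/3,n-1\}$, and both ends occur.

We have not determined the logarithmic factors in Theorems 4.3(2) and 4.4. Our proof of Theorem 4.1 also gives no explicit value for its constant.

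## A Further extension: the Epanechnikov kernel

Okuno and Shimodaira (2018) motivate MIPS by the kernel $g_E(y,y')=\max\{0,1-\|y-y'\|_2^2\}$. It has the same exponent as the hardest geodesic similarity.

**Theorem A.1.** On $\mathcal Y=[-M,M]^n$ with $M\ge1$ and $n\ge2$,

$$
c\,\varepsilon^{-\alpha_n}\le K_-(g_E,\varepsilon)\le C\varepsilon^{-\alpha_n}L_n(\varepsilon).
$$

In the plane the answer is therefore $\Theta(\varepsilon^{-4/3})$. The proof is in Supplement B.6.

# Supplementary Material

## B Proofs

We repeatedly use one consequence of the Cauchy–Schwarz inequality. Let $A$ be a symmetric matrix or a self-adjoint operator of finite rank, with at most $k$ negative eigenvalues. Then its negative part $A_-$ satisfies

$$
-\operatorname{tr}A\le\operatorname{tr}A_-\le\sqrt k\,\|A\|_F . \tag{1}
$$

### B.1 Proof of Proposition 2.1

Take a finite continuous partition of unity $\{\psi_i\}$ on $\mathcal Y$, with $\psi_i$ supported within distance $\delta$ of a point $y_i$. Diagonalizing the matrix $(B(y_i,y_j))$ shows that

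$$
\sum_{i,j}\psi_i(y)\psi_j(y')B(y_i,y_j)
$$

is a MIPS model with $K_-\le k$. By uniform continuity of $g$, its error is at most $\|g-B\|_\infty+o(1)$ as $\delta\to0$. The construction does not increase rank. $\square$

### B.2 Proof of Theorem 4.1

For $x\ne y$, let $S(x,y)\subset T_x\mathcal M\times T_y\mathcal M$ be the set of pairs $(\xi,\eta)=(\gamma'(0),-\gamma'(d(x,y)))$, where $\gamma$ ranges over unit-speed minimizing geodesics from $x$ to $y$. This is a compact set of pairs of unit vectors, and either component of a pair determines the other.

We use the following known facts.

**(G1)** The distance to the cut point is a continuous function from the unit tangent bundle to $(0,\infty]$. The function $d^2$ is smooth near $(x,y)$ if $y$ is not a cut point of $x$ (Sakai, 1996, Chapter III).

**(G2)** The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ (Bishop, 1977).

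**(G3)** A closed manifold in which the cut locus of every point is a single point is a round sphere. This is the wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang (Besse, 1978, Chapter 5 and Appendices D and E; Yang, 1980).

**(G4)** Off the diagonal, $d$ is locally semiconcave: in coordinates, it is a concave function plus a quadratic. See Mantegazza and Mennucci (2003), noting that $d/\sqrt2$ is the distance to the diagonal in $\mathcal M^2$. In coordinates, the first variation formula reads

$$
d(x+ru,y+rv)=d(x,y)-rH(u,v)+o(r)\qquad(r\downarrow0),
$$

where

$$
H(u,v):=\max_{(\xi,\eta)\in S(x,y)}\big(\langle\xi,u\rangle+\langle\eta,v\rangle\big).
$$

Call $(x,y)$ *branching* if the set $S_x$ of first components of $S(x,y)$ has at least two elements and is not the whole unit sphere.

**Lemma B.1.** Under the assumptions of Theorem 4.1, there is a nonempty open set $U$ such that every $x\in U$ belongs to a branching pair $(x,y)$.

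*Proof.* Let $A$ be the set of $x$ for which $S_x$ is the whole sphere for some $y\neq x$. If $x\in A$, then the cut locus of $x$ is $\{y\}$ and $\mathcal M$ is compact. For compact $\mathcal M$, the set $A$ is closed: the identities $\exp_x(d(x,y)\xi)=y$ pass to limits, and $d(x,y)$ is at least the injectivity radius.

Let $U$ be the set of points outside $A$ that have a cut point. It is open by (G1). If $\mathcal M$ is not compact, then $A=\emptyset$, so $U\ne\emptyset$ by assumption. If $\mathcal M$ is compact, then $U=\mathcal M\setminus A$, which is nonempty by (G3). For each $x\in U$, (G2) supplies the required $y$. $\square$

**Test measures.** For finitely supported signed measures, write $d[\sigma,\sigma']:=\iint d\,\mathrm d\sigma\,\mathrm d\sigma'$.

Fix a countable family of closed coordinate cubes, each identified with $[-2,2]^n$ and so small that $d^2$ is smooth near its Cartesian square. Choose the family so that every point lies in the *core* $[-1,1]^n$ of arbitrarily small cubes.

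A *pattern* consists of

- two disjoint cubes of the family,
- an integer $J\ge1$ and rational vectors $a,b,z_1,\dots,z_J$,
- positive rationals $\theta,\kappa,r_0$ with $r_0(\|a\|_2+\|b\|_2+\max_j\|z_j\|_2)\le1$.

There are countably many patterns. For $x$ in the first core, $y$ in the second core and $0<r\le r_0$, put

$$
\mu_{x,r}:=\frac1J\sum_{j=1}^J\big(\delta_{x+r(z_j+a)}+\delta_{x+r(z_j-a)}-2\delta_{x+rz_j}\big),
\qquad
\nu_{y,r}:=\theta(\delta_{y+rb}-\delta_y).
$$

Say that $(x,y)$ *fits* the pattern if, for all $0<r\le r_0$,

$$
d[\mu_{x,r}+\nu_{y,r},\ \mu_{x,r}+\nu_{y,r}]\ge\kappa r, \tag{2}
$$

$$
2d(x,y)-d(x+ra,y)-d(x-ra,y)\ge\kappa r. \tag{3}
$$

**Lemma B.2.** Every branching pair fits some pattern.

*Proof.* Choose disjoint cubes whose cores contain $x$ and $y$. Use them to identify the two tangent spaces with $\mathbb R^n$. In this proof, norms and inner products are the Riemannian ones at $x$ and $y$.

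Let $\mu:=J^{-1}\sum_j(\delta_{z_j+a}+\delta_{z_j-a}-2\delta_{z_j})$. Both test measures have total mass zero. By (G4), the left side of (2), divided by $r$, therefore tends to

$$
I:=\iint|u-u'|\,\mathrm d\mu\,\mathrm d\mu-2\theta^2|b|+2\theta\int\big(H(u,0)-H(u,b)\big)\,\mathrm d\mu(u).
$$

The corresponding limit for (3) is $H(a,0)+H(-a,0)$. Both limits are continuous in $a,b,z_j,\theta$. It suffices to make both positive with real parameters, since we can then perturb to rational ones and choose $\kappa$ and $r_0$ small.

*Finding a face.* We claim that some linear functional $\langle\cdot,w\rangle$ with $w\ne0$ attains its maximum over $S_x$ at two or more points. If $S_x$ lies in an affine hyperplane, take its normal.

Otherwise $\operatorname{conv}S_x$ is a convex body inside the unit ball. If the claim failed, each supporting hyperplane would touch this body only at one point of $S_x$. Its whole boundary would then lie in $S_x$. A ray from an interior point through any given point of the unit sphere meets the boundary, and it can do so only at that point. Thus $S_x$ would be the whole sphere, a contradiction.

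Let $F\subset S(x,y)$ be the set of pairs that maximize $\langle\xi,w\rangle$. Define $H_F$ like $H$, with the maximum taken over $F$. By compactness of $S(x,y)$,

$$
H(u+tw,v)-H(tw,0)\to H_F(u,v)\qquad(t\to\infty). \tag{4}
$$

*Choosing $a$ and $b$.* Take distinct pairs $(\xi_0,\eta_0),(\xi_1,\eta_1)\in F$. Put $a:=\xi_0-\xi_1\ne0$ and $\mu_0:=\delta_a+\delta_{-a}-2\delta_0$. Then

$$
H(a,0)+H(-a,0)\ge\int H_F(u,0)\,\mathrm d\mu_0\ge\langle\xi_0,a\rangle-\langle\xi_1,a\rangle=|a|^2>0,
$$

which settles the limit for (3).

The only pair in $F$ that maximizes $\langle\eta,\eta_0\rangle$ is $(\xi_0,\eta_0)$. Hence $H_F(u,s\eta_0)-s\to\langle\xi_0,u\rangle$ as $s\to\infty$. The measure $\mu_0$ annihilates affine functions, so we can fix $b=s\eta_0$ with $s>0$ and

$$
\beta:=\int\big(H_F(u,0)-H_F(u,b)\big)\,\mathrm d\mu_0>0 .
$$

*Spreading along the ray.* Put $z_j:=jtw$ and let $t\to\infty$. By (4), the last integral in $I$ tends to $\beta$.

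In the first integral, the interaction of two different translates of $\mu_0$ tends to zero. This is because $|z+u-u'|=|z|+\langle z/|z|,u-u'\rangle+o(1)$ as $|z|\to\infty$. Each of the $J$ self-interactions equals $-4|a|/J^2$. Therefore

$$
I\to-\frac{4|a|}{J}-2\theta^2|b|+2\theta\beta .
$$

With $\theta=\beta/(2|b|)$, this is $\beta^2/(2|b|)-4|a|/J$. Taking $J$ large and then $t$ large gives $I>0$. $\square$

We now prove the theorem.

**Step 1: one pattern works along a segment.** The pairs that fit a given pattern form a compact set, so their first components form a compact set. By Lemmas B.1 and B.2, countably many such sets cover $U$. By Baire's theorem, one of them has an interior point.

Fix this pattern, and let $\mathcal Y$ be the union of its two cubes. Constants may now depend on the pattern, and $|\cdot|$ denotes the coordinate norm. By (3), $a\ne0$. There are $x_0$ and $\ell>0$ such that each point $x_0+ta$, $0\le t\le\ell$, is the first component of a fitting pair.

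For a large integer $m$, put $r:=\ell/(2m)\le r_0$ and $x_i:=x_0+2ira$ for $1\le i\le m$. Choose $y_i$ so that $(x_i,y_i)$ fits. Define

$$
\mu_i:=\mu_{x_i,r},\quad \nu_i:=\nu_{y_i,r},\quad\sigma_i:=\mu_i+\nu_i,\quad Q_{ij}:=-d[\sigma_i,\sigma_j].
$$

By (2), $\operatorname{tr}Q\le-\kappa mr$. Steps 2–4 show that

$$
\|Q\|_F\le Cr\sqrt m . \tag{5}
$$

**Step 2: interactions between the two cubes.** For $y$ in the second cube, consider $\phi(t)=d(z+ta,y)$ along any segment of the first cube in direction $a$. It is Lipschitz and semiconcave with uniform constants. So $\phi''$ is a measure of total variation at most $C$. For disjoint intervals $(t_i-s,t_i+s)$ in the domain, it follows that

$$
\sum_i|\phi(t_i+s)+\phi(t_i-s)-2\phi(t_i)|\le s\sum_i|\phi''|\big((t_i-s,t_i+s)\big)\le Cs. \tag{6}
$$

Apply (6) with $s=r$, $t_i=2ir$ and $z=x_0+rz_l$, for each $l\le J$ and each atom $y$ of $\nu_j$. This gives $\sum_i|d[\mu_i,\nu_j]|\le Cr$ for every $j$. Hence

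$$
\sum_{i,j}d[\mu_i,\nu_j]^2\le Cmr^2 .
$$

**Step 3: the points $y_j$ do not cluster.** We claim that, for all $i$ and all $\rho\ge r$,

$$
\#\{j:|y_j-y_i|\le\rho\}\le C\rho/r. \tag{7}
$$

Choose $\Lambda\ge\kappa$ with $d(y,y')\le\Lambda|y-y'|$ on the second cube, and put $s:=8\Lambda\rho/\kappa$. If $s>r_0$, then (7) follows from $m=\ell/(2r)$.

Otherwise, for each $j$ counted in (7), inequality (3) at scale $s$ gives

$$
2d(x_j,y_i)-d(x_j+sa,y_i)-d(x_j-sa,y_i)\ge\kappa s-4\Lambda\rho=\kappa s/2 .
$$

By (6), at most $2C/\kappa$ of these indices can have parameters $2jr$ that are pairwise at least $2s$ apart. Their total number is therefore at most $C(s/r+1)$, which proves (7).

**Step 4: interactions within one cube.** Suppose that $\sigma,\sigma'$ have mass zero and bounded total variation, lie in the same cube, and are supported within $Cr$ of points $z,z'$. Then

$$
|d[\sigma,\sigma']|\le\frac{Cr}{1+|z-z'|/r}. \tag{8}
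$$

If $|z-z'|=O(r)$, this follows from the Lipschitz property of $d$. Otherwise it follows from the bound $O(1/d)$ on the mixed second derivatives of $d$, which holds because $d^2$ is smooth there.

Summing over dyadic values of $\rho$ in (7) gives $\sum_j(1+|y_i-y_j|/r)^{-2}\le C$. The same holds for the equally spaced points $x_j$. By (8),

$$
\sum_{i,j}\big(d[\mu_i,\mu_j]^2+d[\nu_i,\nu_j]^2\big)\le Cmr^2 .
$$

Together with Step 2, this proves (5).

**Step 5: conclusion.** Let $B$ be a MIPS model with $K_-\le k$ and error $\varepsilon$ on $\mathcal Y$. The matrix $Q'=(B[\sigma_i,\sigma_j])$ is a Gram matrix minus a Gram matrix of rank at most $k$. So it has at most $k$ negative eigenvalues. Also $|Q'_{ij}-Q_{ij}|\le C\varepsilon$. By (1) and (5),

$$
\kappa mr-Cm\varepsilon\le C\sqrt k\,\big(r\sqrt m+m\varepsilon\big).
$$

Take $m=m_0(k+1)$, where the constant $m_0$ is so large that $r\le r_0$ and $C/\sqrt{m_0}\le\kappa/2$. Then $\kappa r/2\le C(1+\sqrt k)\varepsilon$. Since $r=\ell/(2m)$, we obtain $\varepsilon\ge c(k+1)^{-3/2}$. Enlarging $\mathcal Y$ cannot decrease $e_k$. $\square$

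### B.3 Proof of Theorem 4.2

**Lemma B.3.** Let $\chi$ be a smooth symmetric function on $\mathcal M^2$ that equals $1$ near the diagonal. Suppose that $d^2$ is smooth near the support of $\chi$. Then $-\chi d$ has finitely many negative squares on each compact set $\mathcal Y$.

*Proof.* Let $P$ be the integral operator with kernel $-\chi d$ with respect to Riemannian volume. Its kernel is smooth off the diagonal. Near the diagonal, in normal coordinates $z$ centered at the first point, it is $-|z|$ times a smooth density that equals $1$ at $z=0$.

Away from the origin, the Fourier transform of $-|z|$ is $c_n|\omega|^{-n-1}$ with $c_n>0$. So $P$ is a classical pseudodifferential operator of order $-(n+1)$ with positive principal symbol. Gårding's inequality (Taylor, 1981, Chapter II) gives

$$
\langle P\phi,\phi\rangle\ge c\|\phi\|^2_{H^{-(n+1)/2}}-C\|\phi\|^2_{H^{-(n+2)/2}}
$$

for smooth $\phi$ supported in a fixed compact neighborhood of $\mathcal Y$. By Rellich's compactness theorem, the right side is nonnegative on a subspace of some finite codimension $k$.

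Suppose that a finite matrix of $-\chi d$ on $\mathcal Y$ had $k+1$ negative eigenvalues. Replacing the point masses by narrow smooth bumps would give a $(k+1)$-dimensional space on which $P$ is negative definite. This is impossible. $\square$

If $\mathcal M$ has no cut points, (G1) allows $\chi\equiv1$, and Proposition 2.1 finishes the proof. On a round sphere, $-d$ is CPD, so $k=1$ suffices. $\square$

### B.4 A width estimate

We use the theorem of Kashin (1977) in the sharp form of Garnaev and Gluskin (1984). For $0\le k<N$, there is a subspace of $\mathbb R^N$ of dimension at most $k$ whose $\ell_\infty$-distance from every vector $v$ is at most

$$
C\|v\|_2\sqrt{\frac{\log(eN/(k+1))}{k+1}} . \tag{9}
$$

**Lemma B.4.** Let $n\ge1$. Let $\mathcal F$ consist of the real functions $\phi$ on $\mathbb T^n$ for which the supremum norm, the Lipschitz constant and the total variation of the measure $\Delta\phi$ are at most $1$. There is a linear space of dimension at most $C\varepsilon^{-\alpha_n}L_n(\varepsilon)$ that approximates every $\phi\in\mathcal F$ uniformly within $\varepsilon$.

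*Proof.* Take an even function $\psi\in C_c^\infty((-1,1)^n)$ that equals $1$ on $[-1/2,1/2]^n$. Let $V_j$ be the Fourier multiplier $\psi(2^{-j}\omega)$, and put $\phi_j:=(V_j-V_{j-1})\phi$.

The Lipschitz bound gives $\|\phi-V_j\phi\|_\infty\le C2^{-j}$, and hence $\|\phi_j\|_\infty\le C2^{-j}$. Moreover, $\phi_j$ is the convolution of $\Delta\phi$ with a function of $L_1$-norm $O(4^{-j})$. Thus

$$
\|\phi_j\|_2^2\le\|\phi_j\|_\infty\|\phi_j\|_1\le C2^{-3j}.
$$

Sample $\phi_j$ on the uniform grid of $N_j=2^{(j+2)n}$ points. The sample vector has Euclidean norm $\sqrt{N_j}\|\phi_j\|_2$. Discrete convolution with the kernel of $V_{j+1}$ recovers $\phi_j$, and this linear map is bounded from $\ell_\infty$ to $L_\infty$ uniformly in $j$. By (9), for any $k_j<N_j$ there is one space of dimension at most $k_j$ that approximates all the $\phi_j$ within

$$
C2^{-3j/2}\sqrt{\frac{N_j}{k_j+1}\log\frac{eN_j}{k_j+1}} .
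$$

For $k_j=N_j$, the error can be taken to be zero.

For $n\le2$, choose $j_0$ with $2^{-3j_0/2}\asymp\varepsilon$. Keep $V_{j_0}\phi$ exactly, and take $k_{j_0+i}=\lfloor N_{j_0}2^{-i/2}\rfloor$ for $i\ge1$. The total dimension is $O(N_{j_0})=O(\varepsilon^{-2n/3})$. The total error is at most $C\varepsilon\sum_i2^{-i/4}\sqrt{1+i}=O(\varepsilon)$.

For $n\ge3$, choose $j_1$ with $2^{-j_1}\asymp\varepsilon$. Keep the constant $V_0\phi$ and discard $\phi-V_{j_1}\phi$. For $j\le j_1$, take $k_j=\min\{N_j,\lceil\varepsilon^{1-n}j_1^3\rceil\}$. Each level has error $O(\varepsilon/j_1)$, and the total dimension is $O(\varepsilon^{1-n}j_1^4)$.

In both cases, rescaling $\varepsilon$ by a constant finishes the proof. $\square$

If all rows $g(y,\cdot)$ of a kernel are within $\varepsilon$ of a $k$-dimensional space, then $g$ is within $\varepsilon$ of a function of rank at most $k$. Symmetrizing it keeps this error bound and at most doubles the rank. Proposition 2.1 then gives $K_-(g,\varepsilon)\le2k$.

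### B.5 Proof of Theorem 4.3

Take a smooth function $\chi_0$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$. Write

$$
d=\chi_0(d^2)\,d+\Phi(d^2),\qquad\Phi(s):=(1-\chi_0(s))\sqrt s .
$$

The function $\Phi$ is smooth. By Lemma B.3, $-\chi_0(d^2)d$ has a fixed finite number of negative squares. It therefore suffices to approximate $\Phi(d^2)$ by a function of the stated rank.

**Cylinder.** In the difference variables $t\in[-1/2,1/2]$ and $z\in\mathbb R^{n-1}$, the kernel is $\Phi(t^2+|z|^2)$. Multiply it by an even smooth cutoff in $z$ that equals $1$ on all differences arising from $\mathcal Y$. A Fourier expansion on a large box gives

$$
\sum_{\omega\in\mathbb Z^{n-1}}G_\omega(t)\cos\langle\lambda\omega,z\rangle
$$

for some $\lambda>0$. Each $G_\omega$ is even, with $C^2$-norm $O((1+|\omega|)^{-3n})$ on $[-1/2,1/2]$.

The translates of the periodic extension of $G_\omega$ thus lie in $C(1+|\omega|)^{-3n}\mathcal F$, where $\mathcal F$ is the one-dimensional class of Lemma B.4. So $G_\omega$, as a kernel on the circle, has an approximation of rank at most $k_\omega$ with error $C(1+|\omega|)^{-3n}(k_\omega+1)^{-3/2}$.

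Take $k_\omega=\lfloor k(1+|\omega|)^{-n}\rfloor$. Each cosine has rank at most two, so the total rank is $O(k)$. The total error is at most $Ck^{-3/2}\sum_\omega(1+|\omega|)^{-3n/2}=O(k^{-3/2})$.

**Torus.** The function $G(t)=\Phi(|t|^2)$ is smooth on $[-1/2,1/2]^n$ and even in each variable. Two integrations by parts in each variable with $\omega_i\ne0$ give

$$
|\hat G(\omega)|\le Cw(\omega)^{-2},\qquad w(\omega):=\prod_i(1+|\omega_i|).
$$

There are $O(R\log^{n-1}R)$ frequencies with $w\le R$, and therefore $\sum_{w>R}|\hat G(\omega)|\le CR^{-1}\log^{n-1}R$.

Keep the cosine terms with $w\le R$, and discard those with $w>R^2$. Replace the remaining sum by its unbiased estimate from $R$ independent terms, sampled with probabilities proportional to $|\hat G(\omega)|$.

The sampling error is a trigonometric polynomial of degree at most $R^2$. Its supremum is at most twice its maximum on a grid of $O(R^{2n})$ points. By Hoeffding's inequality and a union bound, some sample has total error $O(R^{-3/2}\log^{n-1/2}R)$. The rank is $O(R\log^{n-1}R)$. Taking $R=\lceil C\varepsilon^{-2/3}\log^{n}(1/\varepsilon)\rceil$ proves the claim. $\square$

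### B.6 Proofs of Theorems 4.4 and A.1

**Upper bounds.** Cover $\mathcal Y$ by finitely many charts with a smooth partition of unity $\{\psi_l\}$, and place each chart inside $\mathbb T^n$. The functions $\psi_l(\cdot)d(x,\cdot)$, $x\in\mathcal Y$, are uniformly bounded and Lipschitz.

Their second derivatives are measures of uniformly bounded variation. Away from $x$, this follows from (G4). Near $x$, the gradient is bounded and the second derivatives are $O(1/d)$, which is integrable because $n\ge2$. Applying Lemma B.4 in each chart proves the upper bound of Theorem 4.4.

The functions $g_E(x,\cdot)$ are Lipschitz and piecewise smooth, with a bounded jump of the gradient across a sphere. After rescaling into a torus they lie in $C\mathcal F$. This proves the upper bound of Theorem A.1.

**Lower bounds.** We treat the two cases together.

- For $g=g_E$, let $\Omega=[-3/4,3/4]^n$ and let $T_t$ be translation by $te_1$.
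- For $\mathbb{RP}^n$, lift all kernels to $\Omega=S^n$, so that $g(x,y)=-\arccos|\langle x,y\rangle|$. Let $T_t$ be rotation by the angle $t$ in the $(e_1,e_2)$-plane.

Put $D_r\phi:=\phi\circ T_r+\phi\circ T_{-r}-2\phi$. For a kernel $B$ and small $r$, let $B_r$ be the kernel on $\Omega^2$ obtained by applying $D_r^n$ in each variable. Since $g(T_tx,T_ty)=g(x,y)$, we also obtain $g_r$ by applying $D_r^{2n}$ in the first variable alone. We claim that

$$
\|g_r\|_\infty\le Cr,\qquad\|g_r\|_1\le Cr^2,\qquad\|g_r\|_2^2\ge cr^3,\qquad\|g_r\|_{\rm op}\le Cr^{(n+3)/2}, \tag{10}
$$

where the last norm is the operator norm on $L_2(\Omega)$.

*The first two bounds.* The first follows from the Lipschitz property. The kernel $g$ is singular only on the hypersurface $|x-y|=1$ in the first case, and on the hypersurface $\langle x,y\rangle=0$ and the sets $x=\pm y$ in the second. The $Cr$-neighborhood of the singular set has measure $O(r)$. Outside it, $|g_r|$ is $O(r^2)$ in the first case and $O(r^2/d)$ in the second. Integration gives the second bound.

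*The third bound.* Fix a small neighborhood of $(e_1/2,-e_1/2)$ in the first case, and of $(e_1,e_2)$ in the second. There the flow crosses the hypersurface transversally, at a time $t_0=t_0(x,y)$. So

$$
g(T_tx,y)=\beta(x,y)|t-t_0|+(\text{affine in }t)+O((t-t_0)^2),\qquad|\beta|\ge c .
$$

For $t_0=O(r)$, this gives $g_r=\beta r\Psi(t_0/r)+O(r^2)$, where $\Psi$ is the central difference of order $4n$ of $|\cdot|$ with unit step. The function $\Psi$ is continuous. It is not identically zero, since it has a corner at $2n$. Hence $|g_r|\ge cr$ on a set of measure at least $cr$.

*The fourth bound for $g_E$.* The Fourier transform of $(1-|z|^2)_+$ is a constant multiple of $|\omega|^{-n/2-1}J_{n/2+1}(|\omega|)$, where $J$ is the Bessel function. It is therefore $O(|\omega|^{-(n+3)/2})$. The multiplier of $D_r^{2n}$ is at most

$$
\min\{r|\omega|,2\}^{4n}\le C(r|\omega|)^{(n+3)/2}.
$$

Restricting the convolution to $\Omega$ does not increase its norm.

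*The fourth bound for $\mathbb{RP}^n$.* In terms of the spherical angle $\vartheta$, we have $-g=\min\{\vartheta,\pi-\vartheta\}$. Its Laplacian is $(n-1)|\cot\vartheta|$ minus twice the surface measure of the equator.

The zonal polynomials, normalized by $P_l(1)=1$, satisfy $|P_l(\cos\vartheta)|\le C(l\sin\vartheta)^{-(n-1)/2}$ (Szegő, 1975, §7.33). The function $(\sin\vartheta)^{(n-3)/2}$ is integrable on $(0,\pi)$. So the Funk–Hecke formula shows that the eigenvalue $\lambda_l$ of $g$ on harmonics of degree $l\ge1$ satisfies

$$
l(l+n-1)|\lambda_l|\le Cl^{-(n-1)/2}.
$$

On these harmonics, $T_t$ has eigenvalues $e^{\mathrm ijt}$ with $|j|\le l$. Thus $D_r^{2n}$ has norm at most $\min\{rl,2\}^{4n}\le C(rl)^{(n+3)/2}$ there, and it annihilates constants. This completes the proof of (10).

*Conclusion.* Let $B$ be a MIPS model with $K_-\le k$ and error at most $2\varepsilon$. Then $B_r$ has finite rank and at most $k$ negative eigenvalues, and $\|B_r-g_r\|_\infty\le C\varepsilon$. If $r\ge C_0\varepsilon$ for a large constant $C_0$, then (10) gives

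$$
\langle B_r,g_r\rangle_{L_2(\Omega^2)}\ge cr^3-C\varepsilon r^2\ge cr^3/2 .
$$

On the other hand, $\operatorname{tr}B_r=\int_\Omega B_r(x,x)\,\mathrm dx\le Cr$. The first two bounds in (10) give $\|B_r\|_2\le C(r^{3/2}+\varepsilon)$. By (1), the nuclear norm satisfies

$$
\|B_r\|_*=\operatorname{tr}B_r+2\operatorname{tr}(B_r)_-\le Cr+C\sqrt k\,(r^{3/2}+\varepsilon).
$$

Now use $\langle B_r,g_r\rangle\le\|B_r\|_*\|g_r\|_{\rm op}$. The term $r\cdot r^{(n+3)/2}$ is $o(r^3)$ because $n\ge2$. For all small $r\ge C_0\varepsilon$, we therefore have

$$
\sqrt k\,(r^{3/2}+\varepsilon)\ge c\,r^{(3-n)/2}.
$$

The choice $r=\varepsilon^{2/3}$ gives $k\ge c\,\varepsilon^{-2n/3}$. The choice $r=C_0\varepsilon$ gives $k\ge c\,\varepsilon^{-(n-1)}$. Hence $K_-(g,\varepsilon)\ge c\,\varepsilon^{-\alpha_n}$ in both cases. $\square$
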